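# DEMIMETRIC MAPPINGS WITHOUT THE SQUARES: FIXED POINT SETS AND THE SPLIT GENERALIZED EQUILIBRIUM PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what remains of the theory of $k$-demimetric mappings when the squares in the defining inequality are replaced by $q$-th powers. For continuous mappings in finite dimensions, the critical exponent is $q=1$. If $1<q<2$, the fixed point set is still convex, and an implicit viscosity method converges to a common solution of the fixed point problem and a split generalized equilibrium problem whenever one exists. This extends to $1$-set-contractions $S$ in Hilbert spaces with $I-S$ demiclosed at zero. If $q=1$, the fixed point set in finite dimensions is connected, and it is acyclic when bounded. Conversely, every acyclic compact polyhedron occurs, up to homeomorphism, for some dimension and some $k<1$. The set is contractible when $k<1/\sqrt2$, but need not be when $k\ge0.954$. If $q<1$ and $k>0$, every nonempty closed set occurs.

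*2020 Mathematics Subject Classification:* 47H09, 47H10, 47J25, 55M20.

*Keywords:* Demimetric mapping, fixed point set, acyclic set, equilibrium problem, viscosity method.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, and let $L:H_1\to H_2$ be bounded and linear. Given real bifunctions $F_1,\phi_1$ on $C\times C$ and $F_2,\phi_2$ on $Q\times Q$, the *split generalized equilibrium problem* (SGEP) of Kazmi and Rizvi [11] asks for $x^*\in C$ with $Lx^*\in Q$ and

$$(F_1+\phi_1)(x^*,x)\ge0,\qquad (F_2+\phi_2)(Lx^*,y)\ge0,\qquad\forall\,x\in C,\ y\in Q.\tag{1.1}$$

We write $\Omega$ for its solution set.

In 2025, Olona and Narain [15] proposed an inertial viscosity method for finding a point of $\Gamma=Fix(S)\cap\Omega$, where $S$ is $k$-demimetric in the sense of Takahashi [19]. In a Hilbert space this means that $k<1$ and that

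$$\|Sx-p\|^q\le\|x-p\|^q+k\|x-Sx\|^q,\qquad\forall\,x\in C,\ p\in Fix(S),\tag{1.2}$$

holds with $q=2$. For $k\ge0$ it is the demicontractive condition of Hicks and Kubicek [9].

The squares make (1.2) an affine inequality in $p$. This is why $Fix(S)$ is convex, and why a short step from $x$ towards $Sx$ approaches all fixed points at once.

Definition 2.1 of [15] prints the inequality with a square on the left and none on the right. This is evidently a misprint, but it can be made homogeneous in two ways: by squaring every term, or by squaring none. The second choice is natural in its own right. For $q=1$ and $k=1$, (1.2) is the triangle inequality, so $k<1$ asks for a uniform improvement of it. This leads to our question.

> *How far can the exponent in (1.2) be lowered, and which sets are then fixed point sets?*

For continuous mappings in finite dimensions and $0<k<1$, we obtain the following answer.

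1. If $1<q<2$, then $Fix(S)$ is convex, and an implicit viscosity method converges to a point of $\Gamma$ when $\Gamma\ne\emptyset$ (Theorem 3.2). The explicit method of [15] may diverge (Example 4.1).
2. If $q=1$, then $Fix(S)$ need not be convex. However, its part in any ball is cohomologically trivial in its part in the concentric ball enlarged by the sharp factor $1/\sqrt{1-k^2}$ (Theorem 3.3).
3. The compact polyhedra that occur for $q=1$, as $k$ and the dimension vary, are up to homeomorphism exactly the acyclic ones (Theorem 3.5). Every acyclic compact smooth manifold with boundary already occurs for $k=0.954$ (Theorem 3.6).
4. If $q<1$, every nonempty closed set occurs (Example 4.3).

Statement 1 also holds in Hilbert spaces if $S$ is a $1$-set-contraction and $I-S$ is demiclosed at zero. The set-contraction constant $1$ cannot be increased (Example 4.4).

The closest conditions that we know of are the weak Minty condition of Diakonikolas, Daskalakis and Jordan [8], recently studied in Hilbert spaces by Alcantara [1], and its higher-order form due to Vyas and Bullins [20]. The latter resembles (2.1) below with $1<q\le2$. It is imposed at one solution, with a small constant, and yields residual rates. We impose (1.2) at every fixed point, and obtain strong convergence and the structure of the solution set without smoothness. Osilike [16] used an unsquared inequality with a factor less than $1$ in front of $\|x-p\|$, which allows only one fixed point.

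The classical structure theorems of Bruck [5] and of Browder and Gupta [4] produce retracts of convex sets and $R_\delta$-sets, respectively. A compact polyhedron of either kind is contractible. Thus the sets arising for $q=1$ go beyond both theories.

Section 2 collects the tools. Section 3 contains the algorithm and the main theorems, and Section 4 gives the examples.

## 2. Preliminaries

We write $B(z,R)$ for a closed ball and $P_C$ for the metric projection onto $C$. Cohomology means Čech cohomology with integer coefficients. A nonempty compact set is *acyclic* if its reduced cohomology vanishes.

**Definition 2.1.** A mapping $S:C\to C$ is called:

(1) *$(q,k)$-demimetric*, where $0<q\le2$ and $0\le k<1$, if $Fix(S)\neq\emptyset$ and (1.2) holds;

(2) a *$\beta$-set-contraction* if it is continuous, maps bounded sets to bounded sets, and satisfies $\alpha(S(A))\le\beta\alpha(A)$ for all bounded $A\subseteq C$, where $\alpha$ is the Kuratowski measure of noncompactness.

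We call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

Nonexpansive mappings and continuous compact mappings are $1$-set-contractions with $I-S$ demiclosed at zero. In particular, so are all continuous mappings in finite dimensions.

**Lemma 2.2.** *Let $S:C\to C$ be $(q,k)$-demimetric.*

(i) *If $0<q'\le q$, then $S$ is $(q',k^{q'/q})$-demimetric.*

(ii) *The mapping $SP_C$ is $(q,k)$-demimetric on $H_1$ and has the same fixed points as $S$.*

(iii) *If $1\le q<2$, then*

$$\langle x-Sx,p-x\rangle\le\frac kq\|x-Sx\|^q\|x-p\|^{2-q},\qquad\forall\,x\in C,\ p\in Fix(S).\tag{2.1}$$

*Proof.* Part (i) follows from the subadditivity of $t\mapsto t^{q'/q}$. For (ii), use $\|P_Cx-y\|\le\|x-y\|$ with $y=p$ and with $y=SP_Cx$. For (iii) we may assume $x\ne p$. Convexity of $\|\cdot\|^q$ gives

$$\|Sx-p\|^q\ge\|x-p\|^q+q\|x-p\|^{q-2}\langle x-p,Sx-x\rangle,$$

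and we compare this with (1.2). $\square$

**Assumption 2.3.** For $i=1,2$, the bifunction $F_i+\phi_i$ vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second variable.

Fix $r>0$. Let $T_1x$ denote the point $z\in C$ satisfying

$$(F_1+\phi_1)(z,y)+\frac1r\langle y-z,z-x\rangle\ge0,\qquad\forall\,y\in C,$$

and define $T_2:H_2\to Q$ in the same way. By [6], each $T_i$ is everywhere defined, single-valued and firmly nonexpansive. Its fixed points are the solutions of the corresponding equilibrium problem.

**Lemma 2.4.** *Let $\Omega\ne\emptyset$, $\gamma>0$ and $\gamma\|L\|^2\le1$. Then $U=T_1(I-\gamma L^*(I-T_2)L)$ is nonexpansive, $Fix(U)=\Omega$, and*

$$\langle x-Ux,x-p\rangle\ge\tfrac12\|x-Ux\|^2,\qquad\forall\,x\in H_1,\ p\in\Omega.\tag{2.2}$$

*Proof.* Since $I-T_2$ is firmly nonexpansive, so are $\gamma L^*(I-T_2)L$ and $G=I-\gamma L^*(I-T_2)L$. Hence $U=T_1G$ is nonexpansive. It fixes each $p\in\Omega$, which gives (2.2). Moreover,

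$$\|Ux-p\|^2\le\|x-p\|^2-\|x-Gx\|^2.$$

If $Ux=x$, it follows that $Gx=x=T_1x$. Then $0=\langle x-Gx,x-p\rangle\ge\gamma\|(I-T_2)Lx\|^2$, so $x\in\Omega$. $\square$

**Lemma 2.5.** ([7]) *If $\beta<1$, every $\beta$-set-contraction of a nonempty bounded closed convex subset of a Banach space into itself has a fixed point.*

**Lemma 2.6.** ([12]) *Let $E\subseteq\mathbb R^d$ be nonempty and closed, and let $0\le\beta<1$. Suppose that $\operatorname{dist}(z,E)\le\beta R$ whenever $z\in\operatorname{conv}(E\cap B)$ and $B$ is a ball of radius $R$. Then $E$ is a retract of $\mathbb R^d$.*

**Lemma 2.7.** ([18, Chapter 6]) *For compact $A\subset\mathbb R^d$ there are isomorphisms*

$$\check H^j(A)\cong H_{d-j}(\mathbb R^d,\mathbb R^d\setminus A),$$

*natural with respect to inclusions. If compact sets $A_s$ decrease to $A$, every cohomology class of $A$ is the restriction of a class of some $A_s$.*

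**Lemma 2.8.** *Let $K$ be an acyclic compact subpolyhedron, or an acyclic compact smooth submanifold with boundary, of codimension at least $3$ in a sphere. Then its complement is contractible.*

*Proof.* The complement is simply connected by general position, and it has trivial reduced homology by Alexander duality. The theorems of Hurewicz and Whitehead [18] now apply. $\square$

## 3. Main results

We first treat $1<q<2$. By Lemma 2.2(i), this case includes the usual demimetric mappings. Let Assumption 2.3 hold, let $S:C\to C$ be $(q,k)$-demimetric, suppose that $\Gamma\neq\emptyset$, and take $U$ from Lemma 2.4.

**Algorithm.**

**Initialization:** Take a contraction $f:C\to C$ with constant $\tau\in[0,1)$. Choose positive $\delta_n,\mu_n,\lambda_n$ with $\delta_n+\mu_n+\lambda_n=1$ and

$$\mu_n\to0,\qquad\frac{\delta_n}{\mu_n}\to0,\qquad\frac{\mu_n^{q/(2-q)}}{\delta_n}\to0.\tag{3.1}$$

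**Step $n$:** Find $x_n\in C$ such that

$$x_n=\Theta_nx_n,\qquad\text{where }\ \Theta_n=\delta_nf+\mu_nU+\lambda_nS.\tag{3.2}$$

The choice $\mu_n=1/(n+2)$, $\delta_n=\mu_n/\log(n+2)$ satisfies (3.1) for every $q\in(1,2)$, so neither $q$ nor $k$ need be known. For nonexpansive mappings, schemes of this form go back to Browder [3], Moudafi [13], and Moudafi and Maingé [14].

We begin with the basic estimate.

**Lemma 3.1.** *There is a constant $M=M(q,k)$ with the following property. Suppose that $\lambda_n\ge\frac12$, $p\in\Gamma$, $x\in C$, and $\Theta_nx-x=\sigma(x-p)$ for some $\sigma\ge0$. Then, with $b=\|x-p\|$,*

$$\delta_n\langle x-f(x),x-p\rangle+\frac{\mu_n}4\|x-Ux\|^2\le M\Big(\delta_n^q\|x-f(x)\|^qb^{2-q}+\mu_n^{q/(2-q)}b^2\Big).\tag{3.3}$$

*Proof.* Put $g=\delta_n(x-f(x))+\mu_n(x-Ux)$, so that

$$\lambda_n(Sx-x)=g+\sigma(x-p).\tag{3.4}$$

By Lemma 2.2(i), $S$ is $(1,\kappa)$-demimetric with $\kappa=k^{1/q}<1$. Therefore

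$$(\lambda_n+\sigma)b-\|g\|\le\lambda_n\|Sx-p\|\le\lambda_nb+\kappa(\|g\|+\sigma b).$$

This gives $\sigma b\le\frac{1+\kappa}{1-\kappa}\|g\|$, and hence $\|Sx-x\|\le\frac4{1-\kappa}\|g\|$.

Write $w=\|x-Ux\|$. Using (2.2), (3.4) and (2.1) in turn, we get

$$\begin{aligned}\delta_n\langle x-f(x),x-p\rangle+\frac{\mu_n}2w^2&\le\langle g,x-p\rangle\le\lambda_n\langle Sx-x,x-p\rangle\\&\le M_1\big(\delta_n^q\|x-f(x)\|^q+\mu_n^qw^q\big)b^{2-q},\end{aligned}$$

where $M_1=2(4/(1-\kappa))^q$. Young's inequality with exponents $2/q$ and $2/(2-q)$ gives

$$M_1\mu_n^qw^qb^{2-q}=(\mu_nw^2)^{q/2}\,M_1\mu_n^{q/2}b^{2-q}\le\frac{\mu_n}4w^2+M_2\,\mu_n^{q/(2-q)}b^2,$$

with $M_2=M_2(q,k)$. This proves (3.3). $\square$

**Theorem 3.2.** *Let $1<q<2$, and let $S:C\to C$ be a $(q,k)$-demimetric $1$-set-contraction with $I-S$ demiclosed at zero. Then $Fix(S)$ is closed and convex.*

*If, in addition, Assumption 2.3 and (3.1) hold and $\Gamma\ne\emptyset$, then (3.2) is solvable for all large $n$. Every sequence of solutions converges strongly to the unique point $x^*=P_\Gamma f(x^*)$.*

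*Proof.* We prove the second assertion first, without using convexity of $\Gamma$.

Fix $p\in\Gamma$ and put $c=\|f(p)-p\|$ and $R=1+2c/(1-\tau)$. Let $x$ be as in Lemma 3.1. If $b\ge R$, then

$$\langle x-f(x),x-p\rangle\ge(1-\tau)b^2-cb\ge\tfrac{1-\tau}2b^2,\qquad\|x-f(x)\|\le3b.$$

So (3.3) yields

$$\frac{1-\tau}2\le M\Big(9\delta_n^{q-1}+\frac{\mu_n^{q/(2-q)}}{\delta_n}\Big).$$

By (3.1), this is false for large $n$. For such $n$, every $x$ as in Lemma 3.1 satisfies $\|x-p\|<R$.

The mapping $P_{B(p,R)}\Theta_n$ sends $C\cap B(p,R)$ into itself and is a $(1-(1-\tau)\delta_n)$-set-contraction. By Lemma 2.5 it has a fixed point $x$. Then $\Theta_nx-x=\sigma(x-p)$ with $\sigma\ge0$, and $\sigma=0$ unless $\|x-p\|=R$. Hence (3.2) is solvable for large $n$, and all its solutions lie in $B(p,R)$.

Let $\{x_n\}$ be a sequence of solutions. By (3.4) with $\sigma=0$, we have $x_n-Sx_n\to0$. Dividing (3.3) by $\mu_n$ gives $x_n-Ux_n\to0$. Dividing it by $\delta_n$ gives

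$$\limsup_{n\to\infty}\langle x_n-f(x_n),x_n-p\rangle\le0,\qquad\forall\,p\in\Gamma.\tag{3.5}$$

Suppose that $x_{n_j}\rightharpoonup x^*$. Since $I-S$ and $I-U$ are demiclosed at zero, $x^*\in\Gamma$. Also,

$$(1-\tau)\|x_{n_j}-x^*\|^2\le\langle x_{n_j}-f(x_{n_j}),x_{n_j}-x^*\rangle+\langle f(x^*)-x^*,x_{n_j}-x^*\rangle,$$

so $x_{n_j}\to x^*$ by (3.5). Passing to the limit in (3.5), we obtain

$$\langle x^*-f(x^*),x^*-p\rangle\le0,\qquad\forall\,p\in\Gamma.\tag{3.6}$$

As $I-f$ is strongly monotone, at most one point of $\Gamma$ satisfies (3.6). Thus $x_n\to x^*$.

Finally, let $z\in\operatorname{conv}Fix(S)$. Apply the above with zero bifunctions, $Q=H_2$ and $f\equiv z$, so that $\Gamma=Fix(S)$. Taking a convex combination of the inequalities (3.6) gives $\|x^*-z\|^2\le0$. Hence $Fix(S)$ is convex, and it is closed by continuity. In the general case $\Gamma$ is therefore closed and convex, and (3.6) says that $x^*=P_\Gamma f(x^*)$. $\square$

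We now turn to the critical exponent.

**Theorem 3.3.** *Let $C\subseteq\mathbb R^d$, and let $S:C\to C$ be continuous and $(1,k)$-demimetric. Put $\Lambda=1/\sqrt{1-k^2}$.*

(i) *For every ball $B(z_0,R)$ meeting $Fix(S)$, the inclusion*

$$Fix(S)\cap B(z_0,R)\hookrightarrow Fix(S)\cap B(z_0,\Lambda R)$$

*induces zero in reduced cohomology.*

(ii) *$Fix(S)$ is connected and locally connected. If it is bounded, it is acyclic.*

(iii) *If $k<1/\sqrt2$, then $Fix(S)$ is a retract of $\mathbb R^d$, and hence is contractible.*

*Proof.* By Lemma 2.2(ii), we may take $C=\mathbb R^d$. For $s\ge0$ let $g_s=I+s(I-S)$. If $g_s(x)=z$, then (2.1) gives

$$\langle z-x,p-x\rangle\le k\|z-x\|\|p-x\|,\qquad\forall\,p\in Fix(S).\tag{3.7}$$

Expanding $\|(z-x)-(p-x)\|^2$ and completing the square, we deduce

$$\|x-p\|\le\Lambda\|g_s(x)-p\|,\qquad\forall\,p\in Fix(S).\tag{3.8}$$

This has two consequences. First, $g_s$ is properly homotopic to the identity, so it has degree one and is onto. Second, $g_s(x)\in Fix(S)$ implies $x=g_s(x)$.

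Put $X=Fix(S)\cap B(z_0,R)$ and $Z=\operatorname{conv}X$. Suppose that $g_s(x)=z\in Z$, and write $z=\sum t_ip_i$ as a convex combination of points of $X$. Then

$$\sum t_i\|p_i-z\|^2\le R^2-\|z-z_0\|^2.$$

Averaging (3.7) therefore gives

$$\|z-x\|^2\le k^2\sum t_i\|p_i-x\|^2\le k^2\big(\|z-x\|^2+R^2-\|z-z_0\|^2\big).$$

By rearranging, and then using the triangle and Cauchy–Schwarz inequalities, we obtain

$$\|z-x\|\le k\Lambda\sqrt{R^2-\|z-z_0\|^2},\qquad\|x-z_0\|\le\sqrt{1+k^2\Lambda^2}\,R=\Lambda R.\tag{3.9}$$

Thus, for $s>0$, the compact set $Y_s=g_s^{-1}(Z)$ satisfies

$$X\subseteq Y_s\subseteq A_s:=\{x\in B(z_0,\Lambda R):\|x-Sx\|\le\Lambda R/s\}.$$

As $s\to\infty$, the sets $A_s$ decrease to $Y=Fix(S)\cap B(z_0,\Lambda R)$.

(i) Each $g_t$ maps $\mathbb R^d\setminus X$ into itself. Hence the inclusion

$$(\mathbb R^d,\mathbb R^d\setminus Y_s)\hookrightarrow(\mathbb R^d,\mathbb R^d\setminus X)$$

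is homotopic, as a map of pairs, to $g_s$. The latter factors as

$$(\mathbb R^d,\mathbb R^d\setminus Y_s)\xrightarrow{\ g_s\ }(\mathbb R^d,\mathbb R^d\setminus Z)\hookrightarrow(\mathbb R^d,\mathbb R^d\setminus X).$$

By Lemma 2.7, the image of $\check H^j(Y_s)\to\check H^j(X)$ is contained in the image of $\check H^j(Z)\to\check H^j(X)$. Since $Z$ is convex, this last image is zero for $j>0$ and consists of the constants for $j=0$.

Every class of $Y$ extends to some $A_s$. Its restriction to $X$ therefore comes from $Y_s$, which proves (i).

(ii) The case $j=0$ shows that $X$ lies in one component of the compact set $Y$. Since the ball is arbitrary, $Fix(S)$ is connected and locally connected. If $Fix(S)$ is bounded, apply (i) to a ball containing it.

(iii) Given $z\in Z$, choose $x_s\in g_s^{-1}(z)$. Any cluster point as $s\to\infty$ lies in $Y$. So (3.9) gives $\operatorname{dist}(z,Fix(S))\le k\Lambda R$. When $k<1/\sqrt2$ we have $k\Lambda<1$, and Lemma 2.6 applies. $\square$

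For the converse, we place a given set on the boundary of a convex body and build a vector field that never points close to it.

**Lemma 3.4.** *Let $D\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $K\subset\partial D$ be nonempty and compact, with $\partial D\setminus K$ contractible. Suppose that a bounded set $W\subset\mathbb R^d\setminus D$, a continuous map $\psi:\partial D\setminus K\to W$ and a number $k_0\in[0,1)$ satisfy:*

(a) *$\langle\psi(y)-y,\nu\rangle\ge0$ for every $y\in\partial D\setminus K$ and every outer normal $\nu$ of $D$ at $y$;*

(b) *$\langle w-y,p-y\rangle\le k_0\|w-y\|\|p-y\|$ for all $w\in W$, $y\in D$ and $p\in K$.*

*Then, for every $k\in(k_0,1)$, there is a Lipschitz $C^\infty$ mapping $S:\mathbb R^d\to\mathbb R^d$ which is $(1,k)$-demimetric and has $Fix(S)=K$.*

*Proof.* The contractible manifold $\partial D\setminus K$ is an absolute retract [10], and it is closed in $D\setminus K$. Composing with a retraction, we extend $\psi$ to a continuous map $D\setminus K\to W$.

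For $z\in\mathbb R^d$ put

$$y=P_Dz,\qquad\nu=z-y,\qquad u=\operatorname{dist}(y,K)(\psi(y)-y),\qquad v(z)=u+\nu,$$

where $u=0$ if $y\in K$. The field $v$ is continuous because $W$ is bounded. By (a), $\langle u,\nu\rangle\ge0$, so $\|v(z)\|^2\ge\|u\|^2+\|\nu\|^2$. As $W\cap D=\emptyset$, the field vanishes exactly on $K$. For $p\in K$, condition (b) gives

$$\begin{aligned}\langle v(z),p-z\rangle&=\langle u,p-y\rangle-\langle u,\nu\rangle+\langle\nu,p-y\rangle-\|\nu\|^2\\&\le k_0\|u\|\|p-y\|\le k_0\|v(z)\|\|p-z\|.\end{aligned}$$

Next we smooth the field. Fix $k'\in(k_0,k)$ and put $\epsilon=\arccos k_0-\arccos k'$. Write $\mathbb R^d\setminus K$ as a union of open balls $B_1,B_2,\dots$ such that, on $B_j$, the field $v$ makes an angle less than $\epsilon$ with a fixed unit vector $e_j$. Choose smooth $\chi_j\ge0$, positive exactly on $B_j$, whose derivatives of orders $0,\dots,j$ have norm at most $2^{-j}$.

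Then $V=\sum\chi_je_j$ is smooth and $1$-Lipschitz, and it vanishes on $K$. Off $K$ it is nonzero and makes an angle less than $\epsilon$ with $v$, since $\epsilon<\pi/2$. Hence

$$\langle V(z),p-z\rangle\le k'\|V(z)\|\|p-z\|,\qquad\forall\,p\in K.$$

Let $S=I-(k-k')V$, $b=\|z-p\|$ and $c=\|z-Sz\|$. Then $c\le(k-k')b$, and so

$$\|Sz-p\|^2\le b^2+2k'bc+c^2\le(b+kc)^2.\qquad\square$$

**Theorem 3.5.** *For a nonempty compact polyhedron $X$, the following are equivalent:*

(i) *$X$ is acyclic;*

(ii) *for some $d$ and some $k<1$, $X$ is homeomorphic to the fixed point set of a continuous $(1,k)$-demimetric mapping of $\mathbb R^d$.*

*The mapping in* (ii) *can be chosen Lipschitz and $C^\infty$.*

*Proof.* Theorem 3.3 shows that (ii) implies (i).

Conversely, realize $X$ as a subcomplex of the boundary of a $d$-simplex, with $d\ge\dim X+4$. The barycentric subdivision of that boundary is isomorphic to the boundary complex of a simplicial polytope $D$ with $0\in\operatorname{int}D$, namely the polar of a permutohedron. Let $K\subset\partial D$ correspond to $X$. Because of the subdivision, a face belongs to $K$ whenever all its vertices do. By Lemma 2.8, $\partial D\setminus K$ is contractible.

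Let $W_0$ be the union of the faces having no vertex in $K$. For each face $\Delta$ of $K$, choose a linear functional with $\ell_\Delta\le1$ on $D$ and equality exactly on $\Delta$. Take $\epsilon>0$ so small that every $\ell_\Delta$ is less than $1$ on $W=(1+\epsilon)W_0$. The set $W$ is compact and disjoint from $D$.

Write $y\in\partial D\setminus K$ in barycentric coordinates, delete the vertices lying in $K$, and renormalize. This defines a continuous map $\psi_0:\partial D\setminus K\to W_0$, and $\psi_0(y)$ lies in the smallest face containing $y$. Put $\psi=(1+\epsilon)\psi_0$. For an outer normal $\nu$ at $y$,

$$\langle\psi(y)-y,\nu\rangle=\epsilon\langle y,\nu\rangle\ge0.$$

This is condition (a) of Lemma 3.4.

Suppose that (b) fails for every $k_0<1$. By compactness there are $w_j\to w$ in $W$, $y_j\to y$ in $D$, and $p_j\to p$ in a single face $\Delta$ of $K$, with $p_j\ne y_j$ and

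$$\frac{p_j-y_j}{\|p_j-y_j\|}\to e:=\frac{w-y}{\|w-y\|}.$$

Since $\ell_\Delta(p_j-y_j)\ge0$, we have $\ell_\Delta(e)\ge0$. Both $p$ and $w$ lie on the ray from $y$ in the direction $e$, and $w\notin[y,p]$ because $w\notin D$. Thus $w=p+te$ with $t>0$. This gives $\ell_\Delta(w)\ge1$, a contradiction. Lemma 3.4 completes the proof. $\square$

For manifolds, one constant $k$ suffices in all dimensions. The proof uses tensor powers to bound curvature. The idea that every manifold fits in a ball with universally bounded curvature is due to Gromov; see [17].

**Theorem 3.6.** *Let $X$ be an acyclic compact smooth manifold with boundary, and let*

$$k_1:=\sqrt{\tfrac12+\tfrac1{\sqrt6}}=0.9530\ldots<k<1.$$

*Then, for some $d$, $X$ is diffeomorphic to the fixed point set of a Lipschitz $C^\infty$ $(1,k)$-demimetric mapping of $\mathbb R^d$.*

*Proof.* Choose $\rho\in(\sqrt{2/3},1)$ with $k_0:=\sqrt{(1+\rho)/2}<k$. Embed $X$ in a small cap of the unit sphere of $\mathbb R^m$, with $m\ge\dim X+4$, so that $\langle x,y\rangle>0$ for all $x,y\in X$. The map $\Phi(x)=x^{\otimes N}$ embeds $X$ in the unit sphere of $\mathbb R^d$, where $d=m^N$. Put

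$$K=\Phi(X),\qquad h(\nu)=\max_{p\in K}\langle\nu,p\rangle.$$

We claim that, for large $N$,

$$\text{the maximum is attained at only one point whenever }\|\nu\|=1\text{ and }h(\nu)\ge\rho.\tag{3.10}$$

Let $x\ne y$ in $X$. Write $y=tx+e$, with $t=\langle x,y\rangle$ and $e\perp x$. Apply Taylor's formula in finitely many charts defined on balls or half-balls. Since $\|x-y\|^2=2(1-t)$, it gives $e=e'+e''$, where $e'$ lies in the tangent cone of $X$ at $x$ and $\|e''\|\le c_X(1-t)$. The constant $c_X$ does not depend on $x$, $y$ or $N$.

Put $g=t^N$. Expanding the tensor power gives an orthogonal decomposition

$$\Phi(y)=g\Phi(x)+t^{N-1}\Phi'(x)e+\omega,$$

and $\|\Phi'(x)v\|=\sqrt N\|v\|$ for $v\perp x$. Consequently,

$$\|\omega\|^2=1-g^2-Ng^2(t^{-2}-1)\le1-g^2+2g^2\log g\le2(1-g)^2.$$

Here we used $t^{-2}-1\ge-2\log t$, and then $\log g\le-(1-g)-\frac12(1-g)^2$. We also have $Nt^{N-1}(1-t)\le1-g$. Therefore

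$$\Phi(y)=g\Phi(x)+\xi+\zeta,\qquad\|\zeta\|\le A(1-g),\qquad A=\sqrt2+\frac{c_X}{\sqrt N},$$

where $\xi=t^{N-1}\Phi'(x)e'$ lies in the tangent cone of $K$ at $\Phi(x)$, and $\zeta\perp\Phi(x)$.

Suppose that $h=h(\nu)$ is attained at both $\Phi(x)$ and $\Phi(y)$, where $\|\nu\|=1$. Then $\langle\nu,\xi\rangle\le0$, so

$$h\le gh+A(1-g)\sqrt{1-h^2}.$$

It follows that $h\le A/\sqrt{1+A^2}$. This bound tends to $\sqrt{2/3}<\rho$ as $N\to\infty$, which proves (3.10).

Now set

$$D=\operatorname{conv}\big(K\cup B(0,\rho)\big),\qquad W=\{\nu:\|\nu\|=1,\ h(\nu)\le\rho\}.$$

Then $D\subseteq B(0,1)$, $K\subset\partial D$ and $W\cap D=\emptyset$. By radial projection and Lemma 2.8, $\partial D\setminus K$ is contractible.

Let $y\in\partial D\setminus K$, and let $\nu$ be a unit outer normal at $y$. Write $y=(1-s)y'+sy''$ with $y'\in\operatorname{conv}K$, $y''\in B(0,\rho)$ and $s\in[0,1]$. If $s=0$, then $h(\nu)=\langle\nu,y\rangle\ge\rho$, and (3.10) forces $y\in K$. Hence $s>0$.

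It follows that $y''$ maximizes $\langle\nu,\cdot\rangle$ on $D$. So this maximum equals $\rho$, and $\nu\in W$. Moreover, $y$ belongs to the ball $B((1-s)y',s\rho)\subseteq D$. Thus the unit normal at $y$ is unique, and it therefore depends continuously on $y$. Define $\psi(y)=\nu$. Then $\langle\psi(y)-y,\nu\rangle=1-\rho>0$, which is condition (a).

Finally, let $w\in W$, $p\in K$ and $y\in D\setminus\{p\}$. A plane through these points meets the unit ball in a disc of radius at most $1$, with $w$ and $p$ on its boundary. By the inscribed angle theorem, the angle $wyp$ is at least $\arcsin(\|w-p\|/2)$. Since $\|w-p\|^2\ge2(1-\rho)$, its cosine is at most $k_0$. This is condition (b), and Lemma 3.4 applies. $\square$

**Remark 3.7.** The Poincaré homology sphere with an open ball removed is acyclic and has a fundamental group of order $120$. By Theorem 3.6, it is a fixed point set for every $k\in(k_1,1)$. Let $k_*$ be the infimum of the constants $k$ for which a continuous $(1,k)$-demimetric mapping of some $\mathbb R^d$ has a noncontractible fixed point set. We have proved that $1/\sqrt2\le k_*\le k_1$. We have not determined its exact value.

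## 4. Examples

These examples show the limits of the results above. Throughout, $0<k<1$.

**Example 4.1.** *The explicit method can diverge when $1<q<2$.* Let $C=H_1=\mathbb C$, regarded as $\mathbb R^2$. Take zero bifunctions and $Q=H_2$, so that $U=I$. Define $Sx=(1+i\eta)x$, where $\eta>0$ and $\eta^{2-q}\le k$. Since

$$(1+\eta^2)^{q/2}\le1+\eta^2\le1+k\eta^q,$$

the mapping $S$ is $(q,k)$-demimetric, and $\Gamma=\{0\}$. It is not demimetric in the usual sense, because $\langle x-Sx,x\rangle=0$.

With $f=0$ and no inertia, the method of [15] becomes, in the notation used there,

$$x_{n+1}=\big(1-\delta_n+i\eta\lambda_n(1-\beta_n)\big)x_n.$$

This is unbounded if $x_1\ne0$, $1>\delta_n\to0$ and $\liminf\lambda_n(1-\beta_n)>0$. In contrast, for any constant $f\equiv u$, scheme (3.2) gives $x_n=\delta_nu/(\delta_n-i\eta\lambda_n)\to0$.

**Example 4.2.** *The factor $\Lambda$ is sharp, and Theorem 3.2 fails for $q=1$.* Let $\varphi:\mathbb R^{d-1}\to\mathbb R$ be $k\Lambda$-Lipschitz, and put $S(x,y)=(x,\varphi(x))$. Then $Fix(S)$ is the graph of $\varphi$.

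Move at unit speed from $(x,y)$ to $(x,\varphi(x))$. By the Lipschitz bound, the distance to any point of the graph grows at rate at most $k\Lambda/\sqrt{1+k^2\Lambda^2}=k$. Hence $S$ is $(1,k)$-demimetric.

First take $d=2$ and $\varphi(x)=k\Lambda|x|$. The ball with centre $(0,1)$ and radius $1/\Lambda$ touches both arms of the graph. The two points of contact can be joined in the graph only through the origin, which is at distance $1$ from the centre. Thus $\Lambda$ cannot be reduced in Theorem 3.3(i).

Next take $\varphi=k\Lambda\operatorname{dist}(\cdot,E)$, where $E\subsetneq\mathbb R^{d-1}$ is nonempty and closed. Use zero bifunctions, $C=\mathbb R^d$, $L(x,y)=y$ and $Q=\{0\}$. Then $\Gamma=E\times\{0\}$, so $\Gamma$ need not be connected. Both $S$ and $U$ preserve the component $x$. If $f\equiv(x_0,0)$ with $x_0\notin E$, every solution of (3.2) has first component $x_0$. The solutions therefore stay away from $\Gamma$ for every choice of positive weights.

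**Example 4.3.** *For $q<1$, every nonempty closed set $E$ occurs.* Take a unit vector $e$ and $\eta>0$ with $\eta^{1-q}\le k$. Put $Sx=x+\eta\operatorname{dist}(x,E)e$, so that $Fix(S)=E$. For $x\notin E$ and $p\in E$, let $b=\|x-p\|$ and $c=\|x-Sx\|\le\eta b$. Then

$$\|Sx-p\|^q\le(b+c)^q\le b^q+b^{q-1}c\le b^q+kc^q.$$

**Example 4.4.** *In infinite dimensions, the set-contraction constant $1$ is sharp.* Let $1\le q<2$ and $\epsilon>0$. Let $E$ be any nonempty closed subset of a Hilbert space $H_0$. We construct a $(1+\epsilon)$-Lipschitz $(q,k)$-demimetric mapping of $H_0\oplus\ell^2$ whose fixed point set is $E\times\{0\}$.

By [2], there is a Lipschitz retraction of the unit ball of $\ell^2$ onto its sphere. Extend it by the identity to a map $u:\ell^2\to\ell^2$. Put $u_t(y)=tu(y/t)$ for $t>0$, and $u_0(y)=y$. Then $\|u_t(y)\|=\max\{t,\|y\|\}$. Since $u-I$ is Lipschitz and vanishes outside the unit ball, $u_t(y)$ is jointly Lipschitz in $(t,y)$.

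For $\eta,\theta\in(0,1]$, define

$$S(x,y)=\big(x,\;y-\eta u_t(y)\big),\qquad t=\theta\operatorname{dist}(x,E).$$

Its fixed point set is $E\times\{0\}$. Choose $\eta$ so small that $S$ is $(1+\epsilon)$-Lipschitz for every $\theta$. Then choose $\theta$ with $3\eta\theta^{2-q}\le k\eta^q$.

Let $z=(x,y)$, $p\in Fix(S)$ and $b=\|z-p\|$. If $\|y\|\ge t$, then $\|Sz-p\|\le b$. Otherwise $\|z-Sz\|=\eta t$, $t\le\theta b$, and $\|Sz-p\|^2\le b^2+3\eta t^2$. By concavity,

$$\|Sz-p\|^q\le b^q+3\eta t^2b^{q-2}\le b^q+3\eta\theta^{2-q}t^q\le b^q+k\|z-Sz\|^q.$$

Now let $E$ consist of two points. Since $\|z-Sz\|=\eta\max\{\theta\operatorname{dist}(x,E),\|y\|\}$, the mapping $I-S$ is demiclosed at zero. Yet $Fix(S)$ is disconnected. Thus Theorem 3.2 fails for $(1+\epsilon)$-set-contractions, and Theorem 3.3 fails in infinite dimensions.
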